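# A Short Proof of Linear Convergence of Projected Gradient for Market Equilibrium Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of Fisher markets with linear, quasi-linear or Leontief utilities can be found by minimizing $h(Ax)+\langle q,x\rangle$ over a polytope, with $h$ strongly convex. Gao and Kroer showed that projected gradient, with a fixed stepsize or with linesearch, converges linearly on such problems. We give a short proof from first principles. The polyhedral error bound is checked at finitely many vertices, and one Cauchy–Schwarz inequality then gives both the optimal set and the growth of the objective around it. Neither the general theorem nor the three market applications need duality or an imported error bound. For $q=0$ we obtain exactly the published rates. For $q\neq0$ we show that the published Hoffman constant must be corrected to involve $q$, and we prove the corrected statement with a smaller constant.

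## 1 Introduction

A Fisher market sets prices for divisible goods so that the demands of budget-constrained buyers match the supply. The model underlies methods for fair division and for pacing in advertising auctions, where instances are large and cheap iterations matter. Gao and Kroer [5] showed that projected gradient computes equilibria at a linear rate for three classes of utilities. This paper gives a simpler proof of their result.

**Market equilibrium.** There are $m$ goods in unit supply and $n$ buyers with budgets $B_i>0$. Prices $p\ge0$ and bundles $x_i\ge 0$ form an *equilibrium* if each $x_i$ is a best affordable bundle for buyer $i$, no good is oversold, and every good with a positive price is sold out. Since the work of Eisenberg and Gale [4], equilibria have been computed through convex programs.

**First-order methods.** The programs in [5] are brought to the form
$$f^*=\min_{x\in\mathcal X} f(x),\qquad f(x)=h(Ax)+\langle q,x\rangle. \tag{1}$$
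Here $\mathcal X\subseteq\mathbb R^d$ is a nonempty polytope, $A\in\mathbb R^{r\times d}$, and $h$ is $\mu$-strongly convex with an $L$-Lipschitz gradient on $A\mathcal X$. In particular,
$$f(w)\ge f(u)+\langle\nabla f(u),w-u\rangle+\tfrac\mu2\|A(w-u)\|^2\qquad(u,w\in\mathcal X). \tag{2}$$
Projected gradient (PG) is the iteration $x^{t+1}=\Pi_{\mathcal X}(x^t-\gamma_t\nabla f(x^t))$.

Linear convergence for (1) goes back to Luo and Tseng [12], and global rates appear in [3, 13, 15]. Gao and Kroer pass through the Proximal-PŁ inequality of [9], as does the recent analysis [2]. The shortest route we know in the literature has four stages:

1. Invoke Hoffman's error bound [8], proved for instance in [6, pp. 299–301].
2. Show that $Ax$ and $\langle q,x\rangle$ are constant on the optimal set [15, Lemma 14].
3. Deduce quadratic growth, as in Beck and Shtern [1, Lemma 2.5].
4. Compare the PG step with a point on the segment to a minimizer. This device is Nesterov's [14]; see [11, Appendix B.3] for its use under quadratic growth.

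**Summary of contributions.** We prove the main result of [5], namely Theorems 2–4 there. We also prove its Proximal-PŁ version (Theorems 9 and 10) and its market applications (Theorems 5, 6 and 8). The separate Mirror Descent result of [5] is not treated. There are three simplifications.

- Stage 1 becomes a five-line argument. It uses only that a polytope is the convex hull of finitely many vertices.
- Stage 2 disappears. Stage 3, which takes ten numbered estimates and a diameter bound in [1], becomes one triangle inequality and one Cauchy–Schwarz inequality. The diameter drops out of the rate.
- The bounds on equilibrium quantities, obtained in [5] from equilibrium theory and dual programs, follow directly from first-order optimality. One lemma covers both linear and Leontief utilities.

Stage 4 is kept, and for $q=0$ we combine it with the estimate of [13, Theorem 8]. Splitting the objective gap into a linear and a quadratic part follows [1] and Gutman and Peña [7, Theorem 4]. The latter also avoid the diameter, but with the Hoffman constant of a different matrix. We have not seen the vertex proof in print, although it is elementary enough to be folklore. The market programs, the bounds and the extrapolation in §3–5 are those of [5]. Proofs are in the appendices, with the main proof in A.1–A.3.

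**Notation.** Norms without subscripts are Euclidean or spectral. We write $\mathcal X^*$ for the optimal set, $S_k$ for the unit simplex in $\mathbb R^k$, and $L_f\le L\|A\|^2$ for the Lipschitz constant of $\nabla f$ on $\mathcal X$. A method has *rate* $\rho$ if $f(x^t)-f^*\le\rho^t(f(x^0)-f^*)$ for all $t$.

## 2 Linear convergence of projected gradient

The objective depends on $x$ only through $Mx:=(Ax,\langle q,x\rangle)$. The rates involve the following constant of this map.

**Lemma 1** (Hoffman's bound on a polytope). *There is a finite $H$ such that, for all $x,x'\in\mathcal X$, some $y\in\mathcal X$ satisfies $My=Mx'$ and $\|x-y\|\le H\|M(x-x')\|$.*

The least such $H$ is the relative Hoffman constant $H_{\mathcal X}(M)$. It equals $H_{\mathcal X}(A)$ when $q=0$.

**Stepsizes.** We treat two rules together, each with an associated number $\tilde\gamma>0$.

- *Constant stepsize.* Take $\gamma_t=\tilde\gamma$ with $\tilde\gamma L_f\le1$, for example $\tilde\gamma=1/(L\|A\|^2)$.
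- *The linesearch of [5].* Fix $\alpha\ge1$, $\beta\in(0,1)$ and $\gamma_{-1}=\Gamma>0$. The first trial stepsize is $\gamma_{t-1}$ if the previous iteration backtracked, and $\min\{\alpha\gamma_{t-1},\Gamma\}$ otherwise. The trial $\gamma$ is multiplied by $\beta$ until the resulting step from $x$ to $x^+$ satisfies
$$f(x^+)\le f(x)+\langle\nabla f(x),x^+-x\rangle+\frac1{2\gamma}\|x^+-x\|^2. \tag{3}$$
For this rule put $\tilde\gamma=\min\{\Gamma,\beta/L_f\}$, with $\beta/0=\infty$.

PG does not move from an optimal point, so we assume that $x^0\in\mathcal X$ is not optimal.

**Theorem 1.** *Fix $x^*\in\mathcal X^*$ and put*
$$H=H_{\mathcal X}(M),\quad C=f(x^0)-f^*,\quad G=\|\nabla h(Ax^*)\|,\quad \kappa=H^2\Big(C+\frac{2(1+G^2)}\mu\Big).$$
*Then $\mathcal X^*=\{x\in\mathcal X:Mx=Mx^*\}$. Under either stepsize rule, the following hold for all $t$.*

*(i) If $q=0$, then*
$$\frac{\mu}{2H^2}\operatorname{dist}(x^t,\mathcal X^*)^2\le f(x^t)-f^*\le\Big(1-\min\Big\{1,\frac{\mu\tilde\gamma}{H^2}\Big\}\Big)^tC.$$

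*(ii) For every $q$,*
$$\frac1\kappa\operatorname{dist}(x^t,\mathcal X^*)^2\le f(x^t)-f^*\le\Big(1-\min\Big\{1,\frac{\tilde\gamma}{2\kappa}\Big\}\Big)^tC.$$

*(iii) The linesearch uses at most $1+\log(\Gamma/\tilde\gamma)/\log(1/\beta)$ projections per iteration.*

**Comparison with the published statement.** Substituting the two values of $\tilde\gamma$ gives the rate formulas of [5, Theorems 2–4]. There are three differences.

- The constant $\kappa$ in [5] has an extra term $2GD_A$ inside the parentheses, where $D_A$ is the diameter of $A\mathcal X$. Omitting it strengthens the result.
- For $q\ne0$, [5] prints $H_{\mathcal X}(A)$ in place of $H_{\mathcal X}(M)$. That version is false, even for a market with two buyers (Appendix C.3). The lemma of [1] on which it rests does include $q$ in the matrix.
- The distance bounds in [5] omit the square on $H$ in (i) and on the distance in (ii). The example $h(z)=z^2/2$, $A=\varepsilon\in(0,1)$, $q=0$, $\mathcal X=[-1,1]$ shows that both squares are needed.

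**Proximal gradient.** The step inequality behind Theorem 1 also gives the composite result of [5]. Let $F=f+g$ have minimum $F^*$, where $g$ is closed, proper and convex, and $f$ is any function with an $L_f$-Lipschitz gradient on $\operatorname{dom}g$. The *Proximal-PŁ inequality* [9] at $x$, with constants $\Lambda\ge\lambda>0$, reads
$$\min_y\Big[\langle\nabla f(x),y-x\rangle+\frac\Lambda2\|y-x\|^2+g(y)-g(x)\Big]\le-\frac\lambda\Lambda\big(F(x)-F^*\big). \tag{4}$$

**Theorem 2.** *Let $x^0\in\operatorname{dom}g$, and suppose (4) holds whenever $F(x)\le F(x^0)$. Then proximal gradient with either stepsize rule has rate $1-\lambda/\max\{\Lambda,1/\tilde\gamma\}$. The bound in Theorem 1(iii) holds for the number of proximal evaluations.*

## 3 Linear utilities

Buyer $i$ has utility $\langle v_i,x_i\rangle$, where the matrix $v\ge0$ has no zero row or column. The Eisenberg–Gale program is
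$$\min_{x\in\mathcal X}\ -\sum_iB_i\log(Ax)_i \tag{5}$$
with $\mathcal X=(S_n)^m$ and $(Ax)_i=\langle v_i,x_i\rangle$. The logarithm has unbounded curvature near zero, so we first locate the optimal $Ax$.

**Lemma 2.** *Let $\mathcal X$ be any polytope on which $Ax\ge0$, and suppose $\overline z_i:=\max_{x\in\mathcal X}(Ax)_i>0$ for all $i$. Then (5) has minimizers, and each satisfies $\underline z\le Ax^*\le\overline z$, where $\underline z_i=B_i\overline z_i/\|B\|_1$.*

Now suppose $h(z)=\sum_kh_k(z_k)$, where each $h_k''$ is continuous, positive and decreasing on $(0,\infty)$. Given $0<\underline z\le\overline z$, keep $h_k$ on $[\underline z_k,\overline z_k]$ and continue it on each side by its second-order Taylor polynomial at the endpoint. This *quadratic extrapolation* $\tilde h$ meets the assumptions of (1) with
$$\mu=\min_kh_k''(\overline z_k),\qquad L=\max_kh_k''(\underline z_k). \tag{6}$$

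**Lemma 3.** *Suppose $h(Ax)+\langle q,x\rangle$ has minimizers on $\mathcal X$, all satisfying $\underline z\le Ax\le\overline z$. Then replacing $h$ by $\tilde h$ changes neither the minimizers nor the optimal value.*

For linear utilities, $\overline z_i=\|v_i\|_1$, $\mu=\min_iB_i/\overline z_i^2$, $L=\max_iB_i/\underline z_i^2$ and $\|A\|=\max_i\|v_i\|$.

**Theorem 3.** *The minimizers of the extrapolated program are equilibrium allocations. PG with stepsize $1/(L\|A\|^2)$ has rate $1-\mu/\max\{\mu,LH_{\mathcal X}(A)^2\|A\|^2\}$.*

Here and in the next two sections, Theorem 1 also gives the corresponding linesearch rate.

## 4 Quasi-linear utilities

Buyer $i$ now has utility $\sum_j(v_{ij}-p_j)x_{ij}$, with $v$ as before. The variables are bids $b_{ij}\ge0$, one for each $v_{ij}>0$, and unspent budgets $\delta_i\ge0$. With $p_j(b)=\sum_ib_{ij}$, the program of [5] is
$$\min\ \sum_jp_j(b)\log p_j(b)-\sum_{i,j}(1+\log v_{ij})b_{ij}\quad\text{s.t.}\quad\sum_jb_{ij}+\delta_i=B_i\ \text{ for all }i. \tag{7}$$
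Thus $A(b,\delta)=p(b)$ and $h_j(z)=z\log z$, and the second sum is the linear term.

**Lemma 4.** *Every minimizer of (7) satisfies*
$$\underline p_j:=\max_i\frac{v_{ij}B_i}{\|v_i\|_1+B_i}\ \le\ p_j(b)\ \le\ \overline p_j:=\max_iv_{ij}.$$

Extrapolating outside these bounds gives $\mu=1/\max_j\overline p_j$ and $L=1/\min_j\underline p_j$.

**Theorem 4.** *The minimizers of the extrapolated program are equilibrium bids. From any feasible point, PG with stepsize $1/(Ln^2)$ has rate $1-1/\max\{1,2\kappa Ln^2\}$, with $\kappa$ as in Theorem 1. The same holds with $n$ in place of $n^2$.*

## 5 Leontief utilities

Buyer $i$ has utility $\min_{j:a_{ij}>0}x_{ij}/a_{ij}$, where $a\ge0$ has no zero row or column. The price program of [5] is (5) with $A=a$ and $\mathcal X=\mathcal P:=\|B\|_1S_m$. Lemma 2 therefore applies, with $\overline z_i=\|B\|_1\|a_i\|_\infty$ and $\underline z_i=B_i\|a_i\|_\infty$. Take $\mu$ and $L$ from (6).

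**Theorem 5.** *The minimizers of the extrapolated program are equilibrium prices. PG with stepsize $1/(L\|a\|^2)$ has rate $1-\mu/\max\{\mu,LH_{\mathcal P}(a)^2\|a\|^2\}$.*

## 6 Conclusions

Linear convergence of PG for (1) follows from a check at vertices, a Cauchy–Schwarz inequality and a comparison along a segment. The same argument handles constant stepsizes and linesearch, and the market applications need only first-order optimality. The vertex argument relies on the boundedness of $\mathcal X$, which is also assumed in [5]. It does not give an efficient way to compute the Hoffman constant.

## A Linear convergence

### A.1 Proof of Lemma 1

The function $\omega(x,x')=\min\{\|x-y\|:y\in\mathcal X,\ My=Mx'\}$ is convex on $\mathcal X\times\mathcal X$, since admissible points $y$ can be averaged. It vanishes wherever $M(x-x')=0$.

Cut $\mathcal X\times\mathcal X$ into finitely many polytopes according to the signs of the entries of $M(x-x')$. These have finitely many vertices, so for some $c\ge0$ we have $\omega(x,x')\le c\|M(x-x')\|_1$ at every vertex. On each polytope the left side is convex and the right side is linear, so the inequality holds throughout. Take $H=c\sqrt{r+1}$. ∎

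### A.2 Proof of Theorem 1

**Stepsizes.** Integrating $\nabla f$ along a segment shows that (3) holds whenever $\gamma L_f\le1$. A rejected trial therefore exceeds $1/L_f$, and its successor exceeds $\beta/L_f$. By induction, all trials lie in $[\tilde\gamma,\Gamma]$. So $k$ rejections in one iteration force $\tilde\gamma\le\beta^k\Gamma$, which proves (iii).

**One step.** Under either rule, (3) holds with some $\gamma\ge\tilde\gamma$, and $x^+$ minimizes the right side of (3) over $\mathcal X$. Comparing with $x+\theta(y-x)$ gives
$$f(x^+)\le f(x)+\theta\langle\nabla f(x),y-x\rangle+\frac{\theta^2}{2\tilde\gamma}\|y-x\|^2\qquad(y\in\mathcal X,\ 0\le\theta\le1). \tag{8}$$
The choice $\theta=0$ shows that $f(x^t)$ never increases.

Fix $x\in\mathcal X$ with $\Delta:=f(x)-f^*\le C$. Put $s=\|A(x-x^*)\|$ and $\ell=\ell(x):=\langle\nabla f(x^*),x-x^*\rangle$. Optimality of $x^*$ and (2) give
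$$\ell\ge0,\qquad \ell+\tfrac\mu2s^2\le\Delta. \tag{9}$$
By Lemma 1, choose $y\in\mathcal X$ with $My=Mx^*$ and $\|x-y\|\le H\|M(x-x^*)\|$. Then $y$ is optimal, and (2) gives $\langle\nabla f(x),y-x\rangle\le-\Delta-\frac\mu2s^2$. Hence (8) becomes
$$f(x^+)-f^*\le(1-\theta)\Delta+\frac\theta2\Big[\frac\theta{\tilde\gamma}\|x-y\|^2-\mu s^2\Big]. \tag{10}$$

**Part (i).** If $q=0$, then $\|x-y\|^2\le H^2s^2\le2H^2\Delta/\mu$, which is the distance bound. The choice $\theta=\min\{1,\mu\tilde\gamma/H^2\}$ makes the bracket in (10) nonpositive, which gives the rate.

**Part (ii).** For every $e\in\mathbb R^d$ we have $Me=(0,\langle\nabla f(x^*),e\rangle)+(Ae,-\langle\nabla h(Ax^*),Ae\rangle)$, so
$$\|Me\|\le|\langle\nabla f(x^*),e\rangle|+\sqrt{1+G^2}\,\|Ae\|. \tag{11}$$
Take $e=x-x^*$, and apply Cauchy–Schwarz and then (9):
$$\|M(x-x^*)\|^2\le\Big(\ell+\frac{2(1+G^2)}\mu\Big)\Big(\ell+\frac\mu2s^2\Big)\le\frac{\kappa}{H^2}\,\Delta.$$
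The case $\Delta=0$ identifies $\mathcal X^*$. In general we get $\|x-y\|^2\le\kappa\Delta$, which is the distance bound.

If $\tilde\gamma\le\kappa$, take $\theta=\tilde\gamma/\kappa$. The bracket in (10) is then at most $\Delta$, so
$$f(x^+)-f^*\le\Big(1-\frac{\tilde\gamma}{2\kappa}\Big)\Delta.$$
This completes the proof apart from the case $\tilde\gamma>\kappa$ of (ii).

### A.3 The degenerate case $\tilde\gamma>\kappa$

We show that this case occurs only when $f$ is a function of a single linear form on $\mathcal X$. It is included to obtain the rate formula of [5] for all parameter values. Quadratic growth alone cannot give that formula: for $\tilde\gamma\ge2\kappa$ it asserts termination in one step, which fails for a linear function on a disc.

For $x,x'\in\mathcal X$, take $y$ from Lemma 1 and put $e=x-y$. Since $Me=M(x-x')$, we have $\|e\|\le H\|Me\|$ and $\langle\nabla f(x^*),e\rangle=\ell(x)-\ell(x')$. Applying (2) in both directions gives $\mu\|Ae\|^2\le L_f\|e\|^2\le\|e\|^2/\kappa$. So (11) and the definition of $\kappa$ yield
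$$\|e\|^2\le2H^2\big(\ell(x)-\ell(x')\big)^2+\big(1-H^2C/\kappa\big)\|e\|^2.$$
That is, $\|e\|\le K|\ell(x)-\ell(x')|$ with $K=\sqrt{2\kappa/C}$.

Taking $x'=x^*$ gives $\operatorname{dist}(x,\mathcal X^*)\le K\ell(x)$. Also, $\ell(x)=\ell(x')$ forces $Mx=Mx'$, so $f=\psi\circ\ell$ on $\mathcal X$ for some function $\psi$. Restricting $f$ to a segment from $x^*$ to a maximizer of $\ell$ shows that $\psi$ is convex and differentiable with $\psi'(0)=1$. Hence $\psi'\ge1$.

Consider a step from $x$ to $x^+$ with stepsize $\gamma\ge\tilde\gamma$. There is nothing to prove if $x^+$ is optimal, so assume $\ell(x^+)>0$. With $\eta=\gamma\psi'(\ell(x))\ge\tilde\gamma$, the optimality condition for the projection reads
$$\eta\big(\ell(x^+)-\ell(w)\big)\le\langle x-x^+,x^+-w\rangle\qquad(w\in\mathcal X).$$
Taking $w=\Pi_{\mathcal X^*}(x^+)$ gives $\|x-x^+\|\ge\eta/K$. Taking $w=x$ then gives $\ell(x)-\ell(x^+)\ge\eta/K^2$. Since $\psi'\ge1$,
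$$f(x)-f(x^+)\ge\frac{\tilde\gamma C}{2\kappa}\ge\frac{\tilde\gamma}{2\kappa}\Delta.\qquad∎$$

### A.4 Proof of Theorem 2

The stepsize argument in A.2 is unchanged. The proximal step minimizes the right side of (3) plus $g(x^+)$. By convexity of $g$, the comparison that gave (8) now gives
$$F(x^+)\le F(x)+\theta\Big[\langle\nabla f(x),y-x\rangle+\frac{\theta}{2\tilde\gamma}\|y-x\|^2+g(y)-g(x)\Big].$$
Take $\theta=\min\{1,\tilde\gamma\Lambda\}$ and let $y$ attain the minimum in (4). Then $F(x^+)-F^*\le(1-\theta\lambda/\Lambda)(F(x)-F^*)$, and induction gives the stated rate. ∎

## B Linear utilities

### B.1 Proof of Lemma 2

The objective is lower semicontinuous on a compact set, and it is finite at the average of points attaining the $\overline z_i$. So a minimizer $x^*$ exists, and every minimizer has $z^*=Ax^*>0$. First-order optimality is the proportional fairness inequality (cf. [10])
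$$\sum_kB_k\frac{(Ax)_k}{z_k^*}\le\|B\|_1\qquad(x\in\mathcal X). \tag{12}$$
Keep only the $i$-th term and maximize over $x$ to get $z^*_i\ge\underline z_i$. The upper bound holds by definition. ∎

### B.2 Proof of Lemma 3

At an original minimizer $x^*$, the two objectives have the same value and gradient. So $x^*$ also minimizes the convex extrapolated objective. By Theorem 1, any minimizer $x$ of the latter has $Ax=Ax^*$. The objectives therefore agree at $x$, and $x$ is an original minimizer. ∎

### B.3 Proof of Theorem 3

The rate is Theorem 1(i). By Lemmas 2 and 3, a minimizer $x^*$ also solves (5). Put $z^*=Ax^*$ and $p_j=\max_kB_kv_{kj}/z_k^*>0$. Optimality on the $j$-th simplex says that $x^*_{ij}>0$ only if $i$ attains this maximum. So buyer $i$ buys only goods with the largest ratio $v_{ij}/p_j$, and spends $\sum_jB_iv_{ij}x^*_{ij}/z_i^*=B_i$. All goods are sold out because $x^*\in\mathcal X$. ∎

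## C Quasi-linear utilities

### C.1 Proof of Lemma 4

Minimizers exist by compactness, with $0\log0=0$. At a minimizer every $p_j=p_j(b)$ is positive. Otherwise, moving an amount $\varepsilon$ of an interested buyer's money to good $j$ would change the objective by $\varepsilon\log\varepsilon+O(\varepsilon)<0$.

The partial derivatives are $\log(p_j/v_{ij})$ in $b_{ij}$ and $0$ in $\delta_i$. Each buyer uses only coordinates with the least derivative. With $\sigma_i=\min\{1,\min_jp_j/v_{ij}\}$, this says
$$p_j\ge\sigma_iv_{ij},\ \text{ with equality if }b_{ij}>0;\qquad\sigma_i=1\ \text{ if }\delta_i>0. \tag{13}$$
Every good has a bidder, so $p_j\le\max_iv_{ij}$. If $\sigma_i<1$, then
$$B_i=\sum_jb_{ij}\le\sum_{j:b_{ij}>0}p_j\le\sigma_i\|v_i\|_1.$$
In all cases, therefore, $\sigma_i\ge B_i/(\|v_i\|_1+B_i)$, and (13) gives the lower bound. ∎

### C.2 Proof of Theorem 4

The prices are sums of disjoint groups of at most $n$ bids, so $\|A\|^2\le n$. Both stepsizes are therefore admissible, and Theorem 1(ii) gives the rates.

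By Lemmas 3 and 4, a minimizer also solves (7). The allocation $x_{ij}=b_{ij}/p_j$ sells out every good. A unit of money earns $v_{ij}/p_j-1$ on good $j$ and $0$ if kept. By (13), each buyer uses only the best of these options. ∎

### C.3 The Hoffman constant must involve $q$

Take $n=m=2$, $B=(1,1)$, $v_{11}=v_{22}=2e^\varepsilon$ and $v_{12}=v_{21}=2$, with $0<\varepsilon\le1$. Consider the points
$$b_{11}=b_{22}=\tau,\qquad b_{12}=b_{21}=1-\tau,\qquad\delta=0\qquad(0\le\tau\le1).$$
Their prices are $(1,1)$, which lies within the bounds of Lemma 4. The gradient in $(b_{11},b_{12},\delta_1)$ is $(-\log2-\varepsilon,-\log2,0)$, and symmetrically for buyer 2. So $\tau=1$ is optimal, and the objective gap is $2\varepsilon(1-\tau)$.

A PG step of size $\gamma\le2/\varepsilon$ moves $\tau=0$ to $\tau=\gamma\varepsilon/2$. It passes (3), since the objective is linear along the step, and it multiplies the gap by $1-\gamma\varepsilon/2$. The stepsizes of [5] stay bounded as $\varepsilon\to0$, so this factor tends to $1$.

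However, $H_{\mathcal X}(A)$ and $D_A$ do not depend on $\varepsilon$, while $C=2\varepsilon$, $G=\sqrt2$, $1/\mu=2e^\varepsilon$ and $1\le L\le5/2$. The rates printed for $q\neq0$ in [5, Theorems 3, 4 and 6] thus stay bounded away from $1$, and they fail for small $\varepsilon$.

## D Leontief utilities

### D.1 Proof of Theorem 5

The rate is Theorem 1(i). By Lemmas 2 and 3, a minimizer $p^*$ also solves (5). One unit of utility costs buyer $i$ the amount $z_i^*=\langle a_i,p^*\rangle>0$, so $x_i=(B_i/z_i^*)a_i$ is a best affordable bundle. Inequality (12) at the $j$-th vertex of $\mathcal P$ says that $\sum_ix_{ij}\le1$. Total spending is $\|B\|_1=\sum_jp_j^*$, so equality holds whenever $p_j^*>0$. ∎
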